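# Keeping the Leftover Edge: A Deterministic 0.688-Approximation for Maximum Triangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time 0.688-approximation algorithm for the maximum triangle packing problem in complete graphs with nonnegative edge weights. The derandomization of van Zuylen achieves about 0.52. The best previous guarantee, $2/3-\varepsilon$, follows from a recent algorithm of Wang, Yu and Yu for weighted 3-set packing. Our algorithm is a local search in which a triangle that loses one vertex keeps its remaining edge. We analyze it by distributing the weight of an optimal solution over the vertices with a single explicit function. With other parameters, the same analysis gives a 0.71-approximation for partitioning a graph with nonnegative edge weights into groups of at most three vertices.

**Keywords:** approximation algorithms, local search, maximum triangle packing, set packing.

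## 1 Introduction

The input to the maximum triangle packing problem is a complete graph with nonnegative edge weights, and the task is to choose vertex-disjoint triangles of maximum total weight. The first algorithms designed for this NP-hard problem combine cycle covers with matchings. They have since been overtaken by algorithms for weighted 3-set packing, which treat a triangle as an indivisible object with an arbitrary weight. This discards some information: a triangle that loses a vertex still has an edge, and on average that edge carries a third of its weight. We show how to use this edge.

We first describe the method informally; the definitions are in Section 2. Local search for set packing inserts a few sets and deletes the sets they meet, whenever this increases the sum of the $q$-th powers of the weights. The exponent balances two obstacles. A set of weight 1 can block three sets of weight $3^{-1/q}$, which calls for a small $q$. In a long chain of exchanges, each inserted set can cost two deleted ones, which calls for a large $q$. If we let the leftover edges stay in the solution, exchanges become cheaper and the second obstacle is weakened.

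This creates a new difficulty. A solution on $3n$ vertices may now have more than $n$ edges and triangles, and only $n$ of them can be completed to triangles. We therefore count edges at a small discount during the search, and keep the $n$ heaviest parts at the end. The analysis charges the weight of each optimal triangle to its vertices. The charges depend on a parameter that we may choose after the search has finished, and we choose it according to the weight of the lightest part that is kept.

### 1.1 Results and Related Work

Hassin and Rubinstein [6] gave a randomized $(\frac{43}{83}-\varepsilon)$-approximation for maximum triangle packing. Chen, Tanahashi and Wang [2] raised the guarantee to $0.5257-\varepsilon$, later corrected to about 0.523. Van Zuylen [12] derandomized both algorithms by multiplying pessimistic estimators. Her paper also treats max TSP, where the ratio $4/5$ has since been reached [4]; our results concern only the packing problem. Unless $P=NP$, that problem has no approximation better than 0.9929 [3].

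Every algorithm for weighted 3-set packing applies to triangle packing. Berman [1] introduced local search on squared weights and obtained $\frac12-\varepsilon$. This was improved by Neuwohner [8], to $1/1.786$ by Thiery and Ward [9], to $1/1.6908$ by Tong and Xu [10], and to $\frac23-\varepsilon$ by Wang, Yu and Yu [11]. To our knowledge, the last is the best guarantee for maximum triangle packing in the literature, for deterministic and randomized algorithms alike.

We obtain a deterministic **0.688-approximation** (Theorem 9). The weights need not satisfy the triangle inequality. If groups of one or two vertices are also allowed, we obtain **0.71** (Theorem 10). This variant has been studied as a coalition formation problem [7], and its best previous guarantee is again the $\frac23-\varepsilon$ of [11]. Both of our algorithms examine exchanges of a very large constant size, so they are polynomial but not practical.

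The closest earlier work is [11]. It uses a fractional exponent and derives inequalities from local optimality by a recursion on computation trees, a decomposition into level sets, and an average over depths. Lemma 3 adapts that argument to parts that survive partially, using standard uncrossing for submodular functions. Powers of weights were also used by Hassin and Rubinstein [5] to find matchings that remain good when only their heaviest edges are kept. Our contributions are the potential with leftover edges, the charges of Definition 4, and the bounds on these charges, which also pay for the discarded parts. Unlike [10,11], we need no second phase of exchanges.

## 2 Stable Partitions and Vertex Charges

Let $G=(V,E)$ be a complete graph on $3n$ vertices with rational weights $w(e)\ge0$. For $a\subseteq V$, let $w(a)$ be the total weight of the edges inside $a$. Fix an optimal packing $O$, consisting of $n$ disjoint triples of total weight OPT. If all weights are zero there is nothing to prove, so we scale the largest edge weight to 1. Then $\mathrm{OPT}\ge1$. By a *partition* we always mean a partition of $V$ into singletons, pairs and triples.

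We use three rational constants $\theta\in(0,\frac12)$, $f\in(0,2)$ and $\kappa\in[\frac58,1)$, whose values are given in Sections 3 and 4. We write $q=1/(1-\theta)$ and require

$$3(f/3)^q\ge 2(1-\kappa). \tag{1}$$

**Definition 1 (Stable Partition).** *The potential $\varphi(a)$ of a set $a$ is $w(a)^q$ if $|a|=3$, is $(fw(a))^q$ if $|a|=2$, and is 0 if $|a|\le1$. The potential of a partition is the sum of the potentials of its parts.*

*Let $X$ be a family of disjoint triples with union $V(X)$. Inserting $X$ into a partition $A$ gives the partition whose parts are the triples of $X$ and the nonempty sets $a\setminus V(X)$ for $a\in A$.*

*For $\varepsilon\in(0,1)$, put $H=\lceil 9/\varepsilon^2\rceil$ and $\delta=(\varepsilon/n)^2$. A partition is $\varepsilon$-stable if no insertion of at most $4^H$ triples increases its potential by more than $\delta$.*

**Lemma 2.** *For fixed rational $\varepsilon$, an $\varepsilon$-stable partition can be found in deterministic polynomial time.*

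*Proof.* Compute a rational approximation of every $\varphi(a)$ with error at most $\delta/(12n)$. This gives the potential of any partition with error at most $\delta/4$. Start with the partition into singletons. While some insertion of at most $4^H$ triples increases the approximate potential by more than $\delta/2$, perform it.

The final partition is $\varepsilon$-stable. Potentials are $O(n)$, so there are $O(n/\delta)$ steps, and each step examines polynomially many insertions. □

From now on, $A$ is an $\varepsilon$-stable partition. The next lemma expresses stability through two numbers per vertex. One can think of $t_u$ as the cost of taking $u$ out of its part, and of $p_u$ as the profit available once this has been done.

**Lemma 3.** *There are numbers $0\le p_u\le t_u$ for $u\in V$, and $\eta_o\ge0$ for $o\in O$, such that $\sum_{o\in O}\eta_o^{1/q}\le2\varepsilon\,\mathrm{OPT}$ and:*

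*(i) $t_u+\sum_{v\in a\setminus\{u\}}p_v\le\varphi(a)$ whenever $u\in a\in A$;*

*(ii) $\sum_{u\in a}t_u\le(1+2\kappa)\varphi(a)$ for every triple $a\in A$;*

*(iii) $\varphi(o)\le\eta_o+p_u+t_{u'}+t_{u''}$ for every $o\in O$ and every labeling $o=\{u,u',u''\}$.*

*Proof.* **Costs.** Let $a\in A$ be a triple. Convexity and (1) give

$$\sum_{u\in a}\varphi(a\setminus\{u\})\ge3(f/3)^q\varphi(a)\ge2(1-\kappa)\varphi(a).$$

We can therefore choose $0\le r_u\le\varphi(a\setminus\{u\})$ with $\sum_{u\in a}r_u=2(1-\kappa)\varphi(a)\le\varphi(a)$. For vertices in pairs and singletons, put $r_u=0$.

A *cut* is a subset $U$ of a part $a\in A$. Its cost is given by $c(\emptyset)=0$, $c(\{u\})=\varphi(a)-r_u$, and $c(U)=\varphi(a)$ for $|U|\ge2$. Removing $U$ from $a$ lowers the potential by at most $c(U)$.

On the subsets of $a$, the function $c$ is monotone. It also satisfies $c(U\cup U')+c(U\cap U')\le c(U)+c(U')$. For nested sets this is trivial, and for two distinct singletons it follows from $r_u+r_v\le\varphi(a)$. In the remaining case we may assume $|U|\ge2$, and then $c(U\cup U')=c(U)$ and $c(U\cap U')\le c(U')$.

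**Schemes.** A *scheme* consists of a finite multiset of triples of $O$ and a finite multiset of cuts. Its value is the sum of $\varphi(o)-\delta$ over its triples, minus the sum of the costs of its cuts. It is *closed* if every vertex lies in at least as many of its cuts as of its triples. We claim that a closed scheme with at most $4^H$ triples has value at most 0.

To see this, repeatedly replace two incomparable cuts in the same part by their union and intersection. The scheme stays closed, its value does not decrease, and $\sum|U|^2$ increases. Eventually the cuts in each part $a$ form a chain $U_{a,1}\supseteq U_{a,2}\supseteq\cdots$, which we extend by empty sets.

Let $X_j$ be the set of triples of multiplicity at least $j$. A vertex of $a\cap V(X_j)$ lies in at least $j$ cuts, and hence in $U_{a,j}$. Thus inserting $X_j$ changes the potential by at least

$$\sum_{o\in X_j}\varphi(o)-\sum_{a\in A}c(U_{a,j}).$$

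This expression is at most $\delta|X_j|$: by stability if $X_j\neq\emptyset$, and trivially otherwise. Summing over $j$ proves the claim.

**Recursion.** For $u\in V$, let $a\in A$ and $o=\{u,u',u''\}\in O$ be the sets containing $u$. Define $p_u^0=0$ and

$$t_u^h=\min_{U:\,u\in U\subseteq a}\Big(c(U)-\sum_{v\in U\setminus\{u\}}p_v^h\Big),\qquad
p_u^{h+1}=\max\{0,\ \varphi(o)-\delta-t_{u'}^h-t_{u''}^h\}.$$

By induction, $p_u^h$ is nondecreasing in $h$.

Also by induction, $p_u^h$ is the value of a scheme with at most $(4^h-1)/3$ triples that is closed, except that $u$ may be one cut short. For the value 0, use the empty scheme. For a positive $p_u^{h+1}$, take the triple $o$ and the cuts $U',U''$ attaining $t_{u'}^h,t_{u''}^h$. Add the scheme of $p_v^h$ for each $v\in U'\setminus\{u'\}$ and each $v\in U''\setminus\{u''\}$. These are at most four schemes, and the two cuts cover their shortages as well as $u'$ and $u''$.

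For $h\le H$, any cut $U$ together with the schemes of $p_v^h$, $v\in U$, forms a closed scheme with at most $4^H$ triples. The claim gives $\sum_{v\in U}p_v^h\le c(U)$. Hence $0\le p_u^h\le t_u^h$ for $h\le H$, and consequently $p_u^H\le\varphi(o)$.

**Choice of depth.** Put $\Delta_u^h=p_u^{h+1}-p_u^h$. By concavity,

$$\sum_{u\in V}\sum_{h=0}^{H-1}(\Delta_u^h)^{1/q}\le H^\theta\sum_{u\in V}(p_u^H)^{1/q}\le3H^\theta\,\mathrm{OPT}.$$

Since $3H^{\theta-1}\le\varepsilon$, some $h<H$ has $\sum_u(\Delta_u^h)^{1/q}\le\varepsilon\,\mathrm{OPT}$. For this $h$, set $p_u=p_u^h$, $t_u=t_u^h$ and $\eta_o=\delta+\sum_{u\in o}\Delta_u^h$.

The bound on $\sum_o\eta_o^{1/q}$ follows from the subadditivity of $x^{1/q}$ and from $n\delta^{1/q}\le\varepsilon\le\varepsilon\,\mathrm{OPT}$. Taking $U=a$ in the definition of $t_u^h$ gives (i). Taking $U=\{u\}$ and summing over $u\in a$ gives (ii). The definition of $p_u^{h+1}$ gives (iii). □

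Fix numbers as in Lemma 3. They are measured in units of potential, and we now convert them into weights.

**Definition 4 (Charge).** *For $T,S\ge0$, let*

$$F(T,S)=\Big(\max_{0\le\mu\le1}\mu^{q-1}(T-\mu S)\Big)^{1/q}.$$

*Given a shift $z\ge0$, put $T_u=t_u+z/3$ and $S_u=t_u-p_u+z$. The charge of $u$ is $F_u=F(T_u,S_u)$.*

**Lemma 5.** *For every shift $z\ge0$, we have $\sum_{u\in V}F_u\ge(1-2\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $o\in O$. Property (iii) says that $\varphi(o)-\eta_o\le\sum_{v\in o}T_v-S_u$ for each $u\in o$, because the shift cancels.

For $\gamma>0$, put $W=\sum_{u\in o}(F_u+\gamma)$ and $\mu_u=(F_u+\gamma)/W$. Averaging the three inequalities with the weights $\mu_u$ gives

$$\varphi(o)-\eta_o\le\sum_{u\in o}(T_u-\mu_uS_u)\le\sum_{u\in o}\mu_u^{1-q}F_u^q\le\sum_{u\in o}\mu_uW^q=W^q.$$

Letting $\gamma\to0$, we obtain $w(o)\le\eta_o^{1/q}+\sum_{u\in o}F_u$. Now sum over $O$. □

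It remains to bound the total charge of each part of $A$. Let $C=\theta^\theta(1-\theta)^{1-\theta}$. For $S>0$, the maximum in Definition 4 is attained at $\mu=\min\{1,\theta T/S\}$. Hence

$$F(T,S)=\begin{cases}C\,T\,S^{-\theta}&\text{if }\theta T\le S\text{ and }S>0,\\ (T-S)^{1-\theta}&\text{if }\theta T\ge S.\end{cases}\tag{2}$$

We use the following four facts.

(a) Multiplying $T$ and $S$ by $\Phi>0$ multiplies $F$ by $\Phi^{1/q}$.

(b) Increasing $t_u$ while keeping $p_u$ fixed does not decrease $F_u$, since $\mu\le1$ in Definition 4.

(c) $F$ is concave in $T$, and $F(T,S)\le CTS^{-\theta}$ for $S>0$. Indeed, the two expressions in (2) have the same value and slope at $T=S/\theta$.

(d) On a closed interval where both $\alpha+\beta x$ and $\gamma+x$ are positive, the function $(\alpha+\beta x)(\gamma+x)^{-\theta}$ attains its maximum at an endpoint. Indeed, for $M>0$ the inequality $\alpha+\beta x\le M(\gamma+x)^\theta$ compares an affine function with a concave one.

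**Lemma 6.** *Let $k\in\{2,3\}$, $0<b\le1$ and $0\le S\le S^*$ with $S^*>0$. Write $g(x)=C(b+(k-1)x)x^{-\theta}$. If $T_1,\dots,T_k\ge0$ sum to $b+(k-1)S$, then*

$$\sum_{i=1}^kF(T_i,S)\le\max\{k^\theta,\ g(S^*)\}.$$

*Proof.* By (c), the sum is at most $kF(\bar T,S)$, where $\bar T$ is the mean of the $T_i$. If $\theta\bar T\ge S$, this equals $k^\theta(b-S)^{1-\theta}\le k^\theta$.

Otherwise it equals $g(S)$. In this case $\theta(b+(k-1)x)-kx$ is positive at $x=0$ and negative at $x=S$, so it vanishes at some $x_0\in(0,S)$. There the two expressions in (2) agree, and $g(x_0)=k^\theta(b-x_0)^{1-\theta}\le k^\theta$. Apply (d) on $[x_0,S^*]$. □

The bounds for triples and pairs involve the functions

$$E_3(y)=\frac{C(1+2\kappa+y)}{(\kappa+y)^\theta},\qquad
E_2(y)=\frac{C(2+2y/3)}{(1+y)^\theta},\qquad
D(y)=\frac{C(1+2y/3)}{y^\theta}.$$

**Lemma 7.** *Let $a\in A$ be a triple, and let $\Phi>0$ satisfy $\Phi\ge\varphi(a)$ and $y:=z/\Phi\le\frac14$. Then*

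$$\sum_{u\in a}F_u\le\Phi^{1/q}\max\{3^\theta,E_3(y)\}.$$

*Proof.* By (a), we may assume $\Phi=1$ and $z=y$. Put $s=1-\sum_{u\in a}p_u$. Lemma 3 gives $p_u\le t_u\le p_u+s$ and $\sum_{u\in a}t_u\le1+2\kappa$.

Suppose first that $s\le\kappa$. By (b), we may increase every $t_u$ to $p_u+s$. Then each $S_u$ equals $S=s+y$, and $\sum_uT_u=1+2s+y=(1-y)+2S$. Lemma 6 with $b=1-y$ and $S^*=\kappa+y$ gives the bound.

Now suppose that $s=\kappa+d$ with $0<d\le1-\kappa$. Since $\sum_u(p_u+s)=1+2s>1+2\kappa$, we may increase the $t_u$, keeping $t_u\le p_u+s$, until they sum to exactly $1+2\kappa$. Put $e_u=t_u-p_u-\kappa$. Then $e_u\le d$ and $\sum_ue_u=d$, so $e_u\ge-d$. In particular,

$$S_u=\kappa+y+e_u\ge\kappa-d>0.$$

By (c) and the inequality $(1-x)^\theta\le1-\theta x$ for $x\le1$,

$$\sum_uF_u\le\frac{C}{(\kappa+y)^\theta}\sum_uT_u\Big(1-\frac{e_u}{S_u}\Big)^{\theta}
\le E_3(y)-\frac{C\theta}{(\kappa+y)^\theta}\sum_ue_u\frac{T_u}{S_u}.$$

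It suffices to show that the last sum is nonnegative. Note that $T_u=S_u+p_u-2y/3$. If $e_u\ge0$, then $\kappa\ge\frac58$ and $y\le\frac14$ give

$$\frac{T_u}{S_u}\ge1-\frac{2y}{3(\kappa+y)}\ge\frac{17}{21}>\frac45.$$

If $e_u<0$, then $p_u\le1-\kappa-d$ gives

$$\frac{T_u}{S_u}\le1+\frac{1-\kappa-d}{\kappa-d}\le\frac1\kappa\le\frac85.$$

Let $P$ be the sum of the positive $e_u$, and let $-N$ be the sum of the negative ones. If $N=0$ we are done. Otherwise at most two of the $e_u$ are positive, so $P\le2d=2(P-N)$, that is, $P\ge2N$. The sum is then at least $\frac45P-\frac85N\ge0$. □

**Lemma 8.** *Let $a\in A$ be a pair, and let $\Phi>0$ satisfy $\Phi\ge\varphi(a)$ and $y:=z/\Phi\le\frac14$. Then*

$$\sum_{u\in a}F_u\le\Phi^{1/q}\max\{2^\theta,E_2(y)\}.$$

*If $y>0$, the same bound holds with $D(y)$ in place of $2^\theta$.*

*Proof.* Again assume $\Phi=1$, put $s=1-\sum_{u\in a}p_u\in[0,1]$, and increase each $t_u$ to $p_u+s$. Then both $S_u$ equal $S=s+y\in[y,1+y]$, and $\sum_uT_u=(1-y/3)+S$. The first bound is Lemma 6 with $b=1-y/3$ and $S^*=1+y$.

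If $y>0$, then (c) bounds the total charge by $C(1-y/3+S)S^{-\theta}$. This expression equals $D(y)$ at $S=y$ and $E_2(y)$ at $S=1+y$, so the second bound follows from (d). □

## 3 Maximum Triangle Packing

We are given a complete graph with nonnegative edge weights and seek vertex-disjoint triangles of maximum weight. Some optimal solution leaves at most two vertices uncovered. By enumerating these vertices, we reduce to the case $|V|=3n$. We set

$$\theta=0.34,\qquad f=\tfrac{11}{12},\qquad\kappa=0.7512,\qquad\varepsilon=10^{-4}.$$

Condition (1) holds, since $3(11/36)^{50/33}=0.49768\ldots>0.4976$.

The algorithm computes an $\varepsilon$-stable partition $A$, which necessarily has at least $n$ parts. It keeps the $n$ parts of largest weight $w(a)$, and uses the vertices of the other parts to fill these up to triples in an arbitrary way.

The analysis needs the following numerical bounds, each obtained by evaluating the formula in question with $C=0.526746\ldots$

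| Quantity | Upper bound | Quantity | Upper bound |
|---|---|---|---|
| $3^\theta$ | 1.4529 | $E_2(0)$ | 1.054 |
| $E_3(0)$ | 1.4529 | $E_2(1/5)$ | 1.0563 |
| $E_3(1/5)$ | 1.449 | $D((3/5)^q/5)$ | 1.258 |
| $2^\theta$ | 1.266 | $D(1/5)$ | 1.033 |

**Theorem 9.** *There is a deterministic polynomial-time 0.688-approximation algorithm for maximum triangle packing in complete graphs with nonnegative edge weights.*

*Proof.* The running time is polynomial by Lemma 2. Let $\lambda$ be the weight of the $n$-th heaviest part of $A$, and put $\hat w(a)=\max\{w(a),\lambda\}$. Since $\sum_{a\in A}|a|=3n$, the parts that are kept have total weight

$$n\lambda+\sum_{a\in A}(\hat w(a)-\lambda)=\sum_{a\in A}B(a),
\qquad\text{where }B(a)=\hat w(a)-\lambda+\frac{|a|}{3}\lambda. \tag{3}$$

We use the shift $z=(f\lambda)^q/5$ and claim that every part satisfies

$$\sum_{u\in a}F_u\le1.453\,B(a). \tag{4}$$

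If $\hat w(a)=0$, then $z=0$, and Lemma 3(i) shows that all charges in $a$ vanish. So assume $\hat w(a)>0$.

*Singletons.* Here $B(a)=\lambda/3$ and $p_u=t_u=0$. By (2), $F_u=Cz^{1/q}/3\le\lambda/3$.

*Triples.* Here $B(a)=\hat w(a)$. Apply Lemma 7 with $\Phi=\hat w(a)^q$, so that $y\le\frac15$. By (d), $E_3(y)\le\max\{E_3(0),E_3(\frac15)\}$. The table now gives (4).

*Pairs.* Put $x=\lambda/\hat w(a)\in[0,1]$, so that $B(a)=\hat w(a)(1-x/3)$. Apply Lemma 8 with $\Phi=(f\hat w(a))^q$, so that $y=x^q/5$. Since $1.453/f>1.585$, it suffices to bound one of the two maxima in that lemma by

$$L(x)=1.585\,(1-x/3).$$

First, by (d) and the table, $E_2(y)\le1.0563<L(1)\le L(x)$. If $x\le\frac35$, then also $2^\theta<1.268=L(\frac35)\le L(x)$, and the first bound of Lemma 8 suffices. If $x\ge\frac35$, we use the second bound. The function

$$D(x^q/5)=C\Big(5^\theta x^{-\theta q}+\tfrac23\,5^{\theta-1}x\Big)$$

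is convex in $x$. By the table, it lies below the affine function $L$ at $x=\frac35$ and at $x=1$, and hence on the whole interval between them. This proves (4).

By (3), (4) and Lemma 5, the output has weight at least

$$\frac1{1.453}\sum_{u\in V}F_u\ge\frac{1-2\varepsilon}{1.453}\,\mathrm{OPT}\ge0.688\,\mathrm{OPT}.\qquad\square$$

## 4 Partitioning into Groups of at Most Three

In this variant, we are given a graph with nonnegative edge weights and may divide its vertices into any number of groups of size at most three. The objective is the total weight of the edges inside the groups. No parts have to be discarded, so we can afford to reward the leftover edges instead of discounting them. We set

$$\theta=0.311,\qquad f=\tfrac{17}{15},\qquad\kappa=0.635,\qquad\varepsilon=10^{-4}.$$

Condition (1) holds, since $3(17/45)^q=0.7303\ldots>0.73$. Direct evaluation gives

$$3^\theta<1.4074,\qquad E_3(0)<1.407,\qquad f\,2^\theta<1.407,\qquad fE_2(0)<1.22. \tag{5}$$

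**Theorem 10.** *There is a deterministic polynomial-time 0.71-approximation algorithm for partitioning a graph with nonnegative edge weights into groups of at most three vertices with maximum total weight inside the groups.*

*Proof.* Suppose the graph has $n$ vertices. Add $2n$ new vertices, and give all missing edges weight zero. Every feasible solution of the original instance extends to a triangle packing of the new graph with the same weight. Hence OPT in the new graph is at least the original optimum.

Compute an $\varepsilon$-stable partition $A$ and delete the new vertices. The result is feasible and has weight $\sum_{a\in A}w(a)$.

For the analysis, use the shift $z=0$. Parts of weight zero have charge zero by Lemma 3(i). For every other part, Lemma 7 or Lemma 8 with $\Phi=\varphi(a)$, together with (5), gives $\sum_{u\in a}F_u\le1.408\,w(a)$. By Lemma 5,

$$\sum_{a\in A}w(a)\ge\frac{1-2\varepsilon}{1.408}\,\mathrm{OPT}\ge0.71\,\mathrm{OPT}.\qquad\square$$
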